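\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sref}[1]{Sect.~\ref{#1}}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\newcommand{\aref}[1]{Appendix~\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\trace}{tr}

\begin{document}
\title{Hamiltonian estimation of Ising spin glass from high-precision energies without spin configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Before a cost function can be handed to an Ising machine, its coupling constants have to be known.
Takahashi et al.\ estimated them by $L_1$-norm minimization from random spin configurations and their energies.
We study their model, with Gaussian couplings of fixed density $\rho$ and $\alpha N(N-1)/2$ uniformly random configurations of $N$ spins.
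We prove that the configurations need not be observed if the energies are known to order $N^4\log N$ bits.
For every $\alpha>\rho$, an exponential-time estimator recovers with high probability the interaction graph, the couplings, and the hidden configurations, up to the symmetries of the model.
For $\alpha<\rho$, recovery is impossible even when the configurations are known.
For $0<\rho<1$ and $\alpha$ above a large constant depending on $\rho$, recovery from the energies alone is possible in randomized polynomial time.
High precision cannot be avoided: for $0<\rho<1$ and any $\delta>0$, Gaussian noise of size $2^{-(1-\delta)N}$ hides the graph from every estimator that sees only polynomially many energies.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Quantum annealers and related machines accept an optimization problem in the form of an Ising Hamiltonian.
When the cost function is available only through expensive evaluations, the Hamiltonian has to be inferred first.
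Takahashi et al.~\cite{Takahashi} treated this task as compressed sensing.
In their model, a fraction $\rho$ of the $n=N(N-1)/2$ couplings is nonzero and Gaussian.
One observes $M=\alpha n$ random spin configurations together with their noiseless energies, and minimizes the $L_1$ norm of the couplings.
Their replica calculation and simulations give the reconstruction limit known for Gaussian measurements~\cite{DT,Kabashima}.
For $0<\rho<1$ this limit lies strictly above the information-theoretic value $\alpha=\rho$~\cite{WuVerdu}, and for small $\rho$ it behaves as $2\rho\ln(1/\rho)$.

We ask how much of these data is needed.
In particular, we remove the spin configurations and keep only the $M$ energies, which are random levels of a spectrum with up to $2^{N-1}$ levels.
Whether a spectrum determines a Hamiltonian has been studied for Ising models on graphs~\cite{Vinci} and for generic local quantum systems~\cite{Cotler}.
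Those works concern the whole spectrum.

The closest algorithmic work is on the hidden subset sum problem, in which one observes combinations of $K$ unknown weights with unknown, independent binary coefficients.
Nguyen and Stern~\cite{NS} find the column space of the hidden coefficient matrix by lattice reduction and then search it for binary vectors.
Their attack uses $O(K)$ observations, but the analysis of Coron and Gini~\cite{CG1} indicates that the search takes exponential time.
The polynomial-time methods known to us use order $K^2$ observations or more~\cite{CG1,CG2}, as does the algebraic method for separating binary sources~\cite{Veen}.
Lattice reduction has also been applied to regression with a known matrix~\cite{GKZ}.
None of these results covers the Ising problem.
Its coefficients $\sigma_i\sigma_j$ are dependent, and its column space contains sign vectors other than the columns.

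In the present study, we show that sufficiently precise energies determine the Hamiltonian for every $\alpha>\rho$.
Hiding the configurations therefore does not move the information-theoretic limit, and estimation remains possible at values of $\alpha$ below the $L_1$ limit of Ref.~\cite{Takahashi}.
This estimator takes exponential time.
Our main result is that, for $0<\rho<1$, a sufficiently large constant $\alpha$ permits estimation in polynomial time.
The number of energies is then linear in the number $K$ of unknown weights.
The gain over $K^2$ comes from the triangles of the interaction graph, so it does not carry over to independent coefficients.
Finally, we prove that for $0<\rho<1$ estimation from polynomially many energies alone requires exponentially small noise.

Several of our tools are borrowed.
The lattice step is a real-valued version of the first step of Ref.~\cite{NS}.
Our description of the sign vectors in the column space is in the spirit of Odlyzko's theorem for independent entries~\cite{Odlyzko}; related results on the rows of matrices of random monomials are in Refs.~\cite{BV,Luh}.
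The algorithm also uses the random contraction and clipping of tensors from Refs.~\cite{MSS,SS}, error correction by $L_1$-norm minimization~\cite{CT}, and the linearization of Refs.~\cite{Veen,CG1}.

\sref{sec:formulation} defines the problem and states three theorems.
\sref{sec:limit} locates the reconstruction limit, \sref{sec:algorithm} gives the polynomial-time algorithm, and \sref{sec:noise} treats noise.
\sref{sec:conclusion} discusses what remains open.
Two technical lemmas are proved in the appendices.

\section{Hamiltonian estimation from energies alone}
\label{sec:formulation}

We use the Hamiltonian and the prior of Ref.~\cite{Takahashi},
\begin{align}
 H(\sigma)=-\frac1N\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad
 P(J_{ij})=(1-\rho)\delta(J_{ij})+\rho\,\mathcal N(0,1),
\end{align}
with independent couplings.
A pair $ij$ with $J_{ij}\ne0$ is a \emph{bond}.
The bonds form a graph $G$ with $K$ edges.
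The configurations $\sigma^{(1)},\dots,\sigma^{(M)}$ are uniform on $\{-1,1\}^N$ and independent of each other and of the couplings.
Their energies are $E^{(\mu)}=H(\sigma^{(\mu)})$.
Except in Theorem~\ref{thm:noise}, we take $M=\lceil\alpha n\rceil$ with $\alpha>0$ fixed.
The density $\rho$ is always fixed, and ``with high probability'' (w.h.p.) refers to $N\to\infty$.

A \emph{blind estimator} receives $N$, $\rho$, and the $M$ energies rounded to
\begin{align}
 p=\lceil 3M^2\log_2M\rceil
\end{align}
binary places.
It receives nothing else about $G$ or the configurations.
The energies are unchanged by relabeling the sites, by gauge transformations, and by reversing all spins of one configuration.
We therefore say that an output $(\hat G,\hat J,\hat\sigma)$ \emph{succeeds} if, after a relabeling of the sites, there are signs $g_i$ and $\theta_\mu$ such that
\begin{align}
 \hat G=G,\qquad \hat\sigma_i^{(\mu)}=\theta_\mu g_i\sigma_i^{(\mu)},\qquad
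 |\hat J_{ij}-g_ig_jJ_{ij}|\le2^{-N}
 \label{eq:success}
\end{align}
for all $i,j,\mu$.

\begin{theorem}
\label{thm:limit}
Let $0<\rho\le1$.
If $\alpha>\rho$, there is a blind estimator that runs in time $2^{O(N^2)}$ and succeeds w.h.p.
If $\alpha<\rho$, every estimator fails w.h.p., even if it is given $G$, the configurations, and the exact energies.
\end{theorem}

\begin{theorem}
\label{thm:poly}
For every $0<\rho<1$ there is a constant $\alpha_0(\rho)$ such that, for $\alpha\ge\alpha_0(\rho)$, a randomized blind estimator succeeds w.h.p.\ in time polynomial in $N$.
The degree of the polynomial depends on $\rho$.
\end{theorem}

\begin{theorem}
\label{thm:noise}
Fix $0<\rho<1$ and $\delta>0$, and let $M\le\exp(N^{1/4})$.
Add independent Gaussian noise of standard deviation $\eta\ge2^{-(1-\delta)N}$ to each energy.
Any estimator that sees only the noisy energies returns a graph isomorphic to $G$ with probability $o(1)$.
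\end{theorem}

We now fix the notation.
Let $x(\sigma)=(\sigma_i\sigma_j)_{ij\in G}\in\R^K$, and let $f_v(\sigma)=v\cdot x(\sigma)$ for $v\in\R^K$.
Let $S$ be the $M\times K$ matrix with rows $x(\sigma^{(\mu)})$, and let $\V\subset\R^M$ be its column space.
Then $E=-SJ/N$, where $J\in\R^K$ is standard Gaussian given $G$ and $S$.
We denote the columns of $S$ by $c_{ij}$ and call $\pm c_{ij}$ the \emph{bond vectors}.
Products of vectors in $\R^M$ are taken entrywise.

The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$.
The average over a uniform $\sigma$ is $\langle\cdot\rangle$, and $\|f\|_q=\langle|f|^q\rangle^{1/q}$ for a function $f$ of the spins.
Distinct monomials are orthonormal, so $\|f_v\|_2=|v|$ and $|\langle fx\rangle|\le\|f\|_2$.
We use two standard facts about a polynomial $f$ of degree at most $d$ in the spins~\cite{ODonnell}.
If $f\not\equiv0$, then $f(\sigma)\ne0$ with probability at least $2^{-d}$.
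Also,
\begin{align}
 \|f\|_q\le(q-1)^{d/2}\|f\|_2\qquad(q\ge2).
 \label{eq:hyper}
\end{align}
In particular, $\|f_uf_v\|_2\le9|u||v|$.

Let $A$ be the adjacency matrix of $G$, and let $W=A-\rho\bm1\bm1\T$.
By Chernoff's bound and Ref.~\cite{FK}, w.h.p.
\begin{align}
 K=(\rho+o(1))n,\qquad \|W\|=O(\sqrt N),\qquad
 \text{any $k\le4$ sites have $(\rho^k+o(1))N$ common neighbors.}
 \label{eq:graph}
\end{align}
In Sects.~\ref{sec:limit} and \ref{sec:algorithm} we condition on such a graph.

\section{Reconstruction limit}
\label{sec:limit}

The vector $E$ is a generic point of the rational subspace $\V$.
The integer relations among the energies therefore reveal $\V$.

\begin{lemma}
\label{lem:lattice}
A deterministic polynomial-time algorithm computes from the rounded energies a list of rational vectors that is w.h.p.\ a basis of $\V$.
\end{lemma}

The proof is in \aref{app:lattice}.
The remaining problem is to find the bond vectors inside $\V$.
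They are not its only sign vectors.
If four bonds form a cycle, then
\begin{align}
 \chi=\tfrac12(\sigma_1\sigma_3+\sigma_1\sigma_4+\sigma_2\sigma_3-\sigma_2\sigma_4)
 =\tfrac12(\sigma_1+\sigma_2)\sigma_3+\tfrac12(\sigma_1-\sigma_2)\sigma_4
 \label{eq:plaquette}
\end{align}
takes only the values $\pm1$.
We call $f_v$ a \emph{frustrated plaquette} if $v$ is supported on a four-cycle and its four entries are $\pm1/2$ with a negative product.
Every frustrated plaquette has the form \eqref{eq:plaquette} after relabeling and a gauge transformation.
Its values on the $M$ configurations form a \emph{plaquette vector}.

\begin{lemma}
\label{lem:sign}
If $\alpha>\rho$, then w.h.p.\ $S$ has rank $K$ and every element of $\V\cap\{-1,1\}^M$ is a bond vector or a plaquette vector.
\end{lemma}

\begin{proof}
Fix $t\in\{0,1\}$, and say that $v$ \emph{fits} if $f_v(\sigma^{(\mu)})^2=t$ for all $\mu$.
We show that w.h.p.\ every fitting $v$ satisfies $f_v^2\equiv t$.

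Let $\mathcal C$ be a set of vectors supported on a set $F$ of $d\le M$ bonds, and suppose that $P(f_v(\sigma)^2=t)\le\omega$ for all $v\in\mathcal C$.
We claim that
\begin{align}
 P(\text{some $v\in\mathcal C$ fits})\le\binom Md2^d\omega^{M-d}.
 \label{eq:compress}
\end{align}
For each set $I$ of $d$ samples and each $s\in\{-t,t\}^I$, select a vector $v(I,s)\in\mathcal C$ whose values on $I$ are $s$, if one exists.
Make the selection depend only on the samples in $I$.
The selected vector fits with probability at most $\omega^{M-d}$.
Now suppose that some $v\in\mathcal C$ fits.
Choose $I$ so that its rows span the row space of $S$ restricted to $F$, and let $s$ be the values of $f_v$ on $I$.
Then $v(I,s)$ exists and $Sv(I,s)=Sv$, so $v(I,s)$ fits.
This proves \eref{eq:compress}.

We next use the quadratic Littlewood--Offord theorem in the following form~\cite{RV,MNV}.
If the support of $v$ contains $r$ disjoint bonds, then $f_v$ takes any given value with probability at most $\omega_r$, where $\omega_r$ depends only on $r$ and tends to zero as $r\to\infty$.
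For the class of such vectors, \eref{eq:compress} with $d=K$ is at most $4^M(2\omega_r)^{M-K}$.
Since $(M-K)/M\to1-\rho/\alpha>0$, this tends to zero for a sufficiently large constant $r$.

Every other vector is supported on the bonds that touch some set of $2r$ sites.
There are at most $2rN$ such bonds.
If $f_v^2\not\equiv t$, then $P(f_v^2=t)\le15/16$, because $f_v^2-t$ has degree at most four.
The probability that one of these vectors fits is thus at most
\begin{align*}
 N^{2r}(2M)^{2rN}(15/16)^{M-2rN}=o(1).
\end{align*}

The case $t=0$ gives the rank of $S$.
For $t=1$, it remains to solve $f_v^2\equiv1$.
With the other spins fixed, $v_{ij}=\frac14\sum_{\sigma_i,\sigma_j}\sigma_i\sigma_jf_v(\sigma)$, so $v_{ij}\in\frac12\mathbb Z$.
Since $|v|=1$, the vector $v$ has either one nonzero entry $\pm1$ or four nonzero entries $\pm1/2$.
In the second case, the product of two of the four terms can cancel in $f_v^2$ only against the product of the other two.
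Hence the four bonds cover each site an even number of times, and the product of their coefficients is negative.
They form a frustrated plaquette.
\end{proof}

A bond times a neighboring bond is again quadratic.
The next lemma shows that a plaquette has few such partners, which lets us separate the two kinds of sign vectors.

\begin{lemma}
\label{lem:rigid}
If $\chi$ is a frustrated plaquette and $\chi f_v\equiv f_{v'}$, then $f_v$ involves only the four sites of $\chi$.
\end{lemma}

\begin{proof}
Take $\chi$ as in \eref{eq:plaquette}, and write
$f_v=f^0+\sum_{k>4}\sigma_k\ell_k+\sum_{4<k<l}v_{kl}\sigma_k\sigma_l$,
where $f^0$ is quadratic and each $\ell_k$ is linear in $\sigma_1,\dots,\sigma_4$.
Multiplication by $\chi$ preserves the factors outside these four sites.
Thus each $v_{kl}\chi$ is constant, which gives $v_{kl}=0$, and each $\chi\ell_k$ is linear.
If $\ell_k=\sum_{i\le4}a_i\sigma_i$, the four cubic coefficients of $2\chi\ell_k$ are $a_2\pm a_1$ and $a_4\pm a_3$.
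They vanish only if $\ell_k=0$.
\end{proof}

W.h.p.\ every sign pattern on every set of 12 sites occurs among the samples, since the failure probability is at most $(2N)^{12}(1-2^{-12})^M$.
We assume this from now on.
An identity involving at most 12 spins then holds on the samples only if it holds identically.

\begin{lemma}
\label{lem:assemble}
Suppose that $S$ has rank $K$.
From the unlabeled set of bond vectors and the rounded energies, one can compute in polynomial time an output satisfying \eref{eq:success}.
\end{lemma}

\begin{proof}
Consider the product of the vectors of two distinct bonds.
Count its representations, up to sign, as the product of an unordered pair of bonds.
If the two bonds are disjoint, there are at most three.
If they are $ij$ and $jk$, there is one for each common neighbor of $i$ and $k$, and hence there are more than three.
We can therefore decide which bonds meet.
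The bonds meeting both $ij$ and $jk$ are those containing $j$ and possibly $ik$.
The latter is recognized by $c_{ik}=c_{ij}c_{jk}$, up to sign.
This identifies the set of bonds at each site, and so gives $G$ up to relabeling.

Take a spanning tree, set the spin at its root equal to $1$ in every sample, and determine the other spins by multiplying bond vectors along the tree.
Whatever signs are used for these vectors, the result has the form $\theta_\mu g_i\sigma_i^{(\mu)}$.
Finally, solve for the couplings from $K$ independent rows of the resulting matrix.
By Cramer's rule and Hadamard's inequality, the error is at most $K^{K/2+1}N2^{-p}\le2^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\alpha>\rho$.
Compute $\V$, and list $\mathcal Z=\V\cap\{-1,1\}^M$ by exhaustive search.
For each $c\in\mathcal Z$, count the $c'\in\mathcal Z$ with $cc'\in\mathcal Z$.
If $c$ is a plaquette vector, Lemmas~\ref{lem:sign} and \ref{lem:rigid} bound the count by $36$, since four sites carry at most 12 signed bonds and 24 frustrated plaquettes.
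If $c=\pm c_{ab}$, every common neighbor $j$ of $a$ and $b$ contributes $c'=c_{aj}$, so the count tends to infinity.
This identifies the bond vectors, and Lemma~\ref{lem:assemble} applies.

Let $\alpha<\rho$.
Given $G$, the configurations, and $E$, the vector $J$ is Gaussian with unit covariance on an affine space of dimension at least $K-M$.
Success places it within distance $N2^{-N}$ of one of at most $N!\,2^N$ images of $\hat J$ under relabeling and gauge transformations.
The probability of this is at most $N!\,2^N(N2^{-N})^{K-M}=o(1)$.
\end{proof}

\section{Estimation in polynomial time}
\label{sec:algorithm}

We now prove Theorem~\ref{thm:poly} by replacing the exhaustive search.
Steps 1 and 2 reduce the dimension from $K$ to $N$.
Steps 3 and 4 locate two neighboring sites in the reduced space.
Step 5 converts them into one exact bond vector, and Step 6 obtains all the others from it.

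The reduction rests on a formula for third moments.
Let $[v]$ be the symmetric $N\times N$ matrix with entries $v_{ij}$ on the bonds and zero elsewhere.
A product of three bonds has nonzero average exactly when the bonds form a triangle.
Therefore
\begin{align}
 \langle f_uf_vf_w\rangle=\trace([u][v][w]).
 \label{eq:triangle}
\end{align}

Write $\av_I$ for the empirical average over a set $I$ of samples.
The following estimates are proved in \aref{app:sampling}.

\begin{lemma}
\label{lem:sampling}
Let $I$ be a fixed set of $m$ samples.
\begin{enumerate}
\item[(a)] For all $t,\eps>0$ there is a constant $C(t,\eps)$ with the following property.
If $m\ge C(t,\eps)K$ and $w$ is a fixed function of the spins with $|w|\le t$, then w.h.p.\ $\|\av_I(wxx\T)-\langle wxx\T\rangle\|\le\eps$.
\item[(b)] Let $m\ge K$, and fix a finite family of polynomials $f$ of degree at most four with $\|f\|_2\le1$.
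W.h.p.\ the mean of $|\av_I(fx)-\langle fx\rangle|^2$ over the family is at most $K/m+o(1)$.
\item[(c)] There are absolute constants $c_0,C_0>0$ such that the following holds w.h.p.\ if $M\ge C_0N^2$.
For every set of four sites, and every polynomial $f$ of degree at most four whose monomials each contain at most two sites outside that set,
$\sum_{\mu\le M}|f(\sigma^{(\mu)})|\ge c_0M\|f\|_2$.
\end{enumerate}
The probability bounds in (a) and (b) are uniform in $w$ and in the family.
\end{lemma}

Part (c) gives a polynomial-time \emph{bond test}: a sign vector $c\in\V$ is a bond vector if and only if
\begin{align}
 \dim(\V\cap c\V)>6.
 \label{eq:test}
\end{align}
Indeed, by Lemma~\ref{lem:sign}, $c$ consists of the values of a signed bond or a frustrated plaquette $\chi$.
By (c), an equation $\chi f_v=f_{v'}$ holds on the samples only if it holds identically.
For a plaquette, Lemma~\ref{lem:rigid} then bounds the dimension by six.
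For a bond $ab$, multiplication by $\sigma_a\sigma_b$ permutes the monomials, and so
\begin{align}
 \V\cap c_{ab}\V=\mathrm{span}\{c_{aj},c_{bj}: j\in\Gamma_{ab}\},
 \label{eq:intersection}
\end{align}
where $\Gamma_{ab}$ is the set of common neighbors of $a$ and $b$.
This space has dimension $2|\Gamma_{ab}|>6$.

In the rest of this section, the constants in $O(\cdot)$ depend only on $\rho$.
We choose a sufficiently small $\eps=\eps(\rho)>0$, then a sufficiently large $\alpha_0$, and then let $N\to\infty$.
Error terms of vectors and matrices are measured in $|\cdot|$ and $\|\cdot\|$ unless stated otherwise.
All estimates hold w.h.p.

Reserve one sample $\tau$ as a reference.
From the others take four disjoint sets $I_1,\dots,I_4$ of size $m=\lfloor(M-1)/4\rfloor$.
We may assume $K/m\le\eps^2$.
Whenever a set is used, we condition on $\tau$ and the earlier sets.
Multiplying all configurations entrywise by $\tau$ preserves $\V$, the set of bond vectors, and the law of the other samples.
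We may thus assume in the analysis that $\tau=\bm1$.

\paragraph*{Step 1: Whitening.}
Arrange the computed basis of $\V$ as an $M\times K$ matrix.
Its rows are the images of the $x(\sigma^{(\mu)})$ under one unknown invertible map.
Multiply them by the inverse square root of their second-moment matrix on $I_1$.
Up to a common orthogonal transformation, the result is
\begin{align}
 y(\sigma^{(\mu)})=Lx(\sigma^{(\mu)}),\qquad L=(\av_{I_1}xx\T)^{-1/2}=\mathrm{Id}+O(\eps),
\end{align}
where the estimate follows from Lemma~\ref{lem:sampling}(a).
The steps below are covariant under orthogonal transformations of $\R^K$ and, in distribution, under the choice of an orthonormal basis in Step 2.
Neither choice affects the law of the vectors in $\R^M$ produced in Step 5, apart from their signs.
We may therefore analyze the algorithm in convenient coordinates.

\paragraph*{Step 2: Reduction to $N$ dimensions.}
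Put $h(\sigma)=y(\tau)\cdot y(\sigma)/\sqrt K$, and let $\bar h$ be $h$ truncated to $[-1/\eps,1/\eps]$.
Compute
\begin{align}
 \Lambda=\av_{I_2}(\bar h\,yy\T).
\end{align}
Let the columns of $U$ be an orthonormal basis of the span of its $N$ leading eigenvectors.
Set $z(\sigma)=U\T y(\sigma)\in\R^N$.

To analyze this step, let $w_0=x(\bm1)/\sqrt K$, so that $[w_0]=A/\sqrt K$.
We have $h=f_{L^2w_0}$ and $|h-\bar h|\le\eps h^2$.
By \eref{eq:hyper}, $\|\bar h-f_{w_0}\|_2=O(\eps)$, and hence $\|\langle(\bar h-f_{w_0})xx\T\rangle\|=O(\eps)$.
Let $B$ be the $K\times N$ incidence matrix of $G$, so that $B\T v=[v]\bm1$.
Equations \eqref{eq:triangle} and \eqref{eq:graph} give
\begin{align*}
 \langle f_{w_0}f_v^2\rangle=\frac{\rho|B\T v|^2+\trace(W[v]^2)}{\sqrt K}
 =\frac{\rho}{\sqrt K}|B\T v|^2+O(N^{-1/2})|v|^2 .
\end{align*}
Moreover, $B\T B$ is the sum of $A$ and the diagonal matrix of degrees, so
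\begin{align}
 \frac{B\T B}{\rho N}=\mathrm{Id}+\frac{\bm1\bm1\T}{N}+o(1).
 \label{eq:incidence}
\end{align}
Thus $\rho BB\T/\sqrt K$ has norm $O(1)$, rank $N$, and nonzero eigenvalues at least $\sqrt2\rho^{3/2}-o(1)$.
By Lemma~\ref{lem:sampling}(a),
\begin{align*}
 \Lambda=\rho BB\T/\sqrt K+O(\eps).
\end{align*}
The Davis--Kahan theorem~\cite{DK} shows that the projector $\Pi$ onto the leading eigenspace is within $O(\eps)$ of the projector onto the range of $B$.
Put $U_0=B(B\T B)^{-1/2}$, and choose for $U$ the polar factor of $\Pi U_0$.
Then $U=U_0+O(\eps)$.

Let $e_i$ be the $i$th unit vector of $\R^N$.
Since $(\mathrm{Id}+\bm1\bm1\T/N)^{-1/2}e_i=e_i+O(N^{-1/2})$, \eref{eq:incidence} gives $U_0e_i=Be_i/\sqrt{\rho N}+o(1)$.
Consequently, for all $i$ and all $r\in\R^N$,
\begin{align}
 \|z_i-\zeta_i\|_2=O(\eps),\qquad \|r\cdot z\|_2\le2|r|,\qquad\text{where}\quad
 \zeta_i=\frac{\sigma_i}{\sqrt{\rho N}}\sum_kA_{ik}\sigma_k .
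 \label{eq:stars}
\end{align}
Each coordinate of $z$ thus corresponds to a site.
The algorithm, however, knows $z$ only up to a rotation.

\paragraph*{Step 3: A tensor that encodes the graph.}
Let $e_{ij}\in\R^K$ be the unit vector of the bond $ij$, and put $e_{ij}=0$ if $ij$ is not a bond or $i=j$.
For $i\ne j$,
\begin{align*}
 \zeta_i\zeta_j=\frac1{\rho N}\sum_{k,l}A_{ik}A_{jl}\,\sigma_i\sigma_j\sigma_k\sigma_l .
\end{align*}
The terms with $k=l$ sum to $(\rho+o(1))\sigma_i\sigma_j$.
The other terms of degree two have $k=j$ or $l=i$.
They are at most $2N$ distinct monomials, each with coefficient $1/(\rho N)$.
Hence $\langle\zeta_i\zeta_jx\rangle=\rho e_{ij}+o(1)$.
With Eqs.~\eqref{eq:hyper} and \eqref{eq:stars}, this gives
\begin{align}
 \rho^{-1}\langle(r\cdot z)(r'\cdot z)\,y\rangle=e_{ij}+O(\eps)
 \quad\text{if } i\ne j,\ r=e_i+O(\eps),\ r'=e_j+O(\eps).
 \label{eq:product}
\end{align}

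Compute the $K\times N^2$ matrix $\hat\Phi$ with columns $\hat\Phi_{ij}=\rho^{-1}\av_{I_3}(z_iz_jy)$.
Let $\Phi^0$ have columns $e_{ij}$, so that $\|\Phi^0\|=\sqrt2$.
The $N$ columns with $i=j$ have expectations of length $O(1)$.
Equation \eqref{eq:product} and Lemma~\ref{lem:sampling}(b) therefore give $\|\hat\Phi-\Phi^0\|_F=O(\eps N)$.

To \emph{clip} a matrix, replace each singular value above $\sqrt2$ by $\sqrt2$.
This is the Frobenius projection onto the convex set of matrices of norm at most $\sqrt2$.
It does not increase the Frobenius distance to any point of that set.
Clip $\hat\Phi$ to obtain $\Phi$, and define
\begin{align}
 T_{ijkl}=\frac{\Phi_{ik}\cdot\Phi_{jl}}{\sqrt N},\qquad
 T^0_{ijkl}=\frac{e_{ik}\cdot e_{jl}}{\sqrt N}
 =\frac{A_{ik}(\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk})}{\sqrt N}.
\end{align}
Then $\|T-T^0\|_F\le2\sqrt2\,\|\Phi-\Phi^0\|_F/\sqrt N=O(\eps\sqrt N)$.

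View $T^0$ as an $N\times N^3$ matrix with row index $i$.
Its rows have disjoint supports and squared lengths at most two, so its norm is at most $\sqrt2$.
The same holds with row index $j$, since $T^0_{ijkl}=T^0_{jilk}$.
Clip $T$ in the first of these views and then in the second, and call the result $\bar T$.
The second clipping applies a contraction to the index $j$, so it preserves the first norm bound.
Thus both views of $\bar T$ have norm at most $\sqrt2$, and
\begin{align}
 \|\bar T-T^0\|_F=O(\eps\sqrt N).
 \label{eq:tensor}
\end{align}

\paragraph*{Step 4: Finding two neighboring sites.}
For an $N\times N$ matrix $X$, put $\bar T(X)_{ij}=\sum_{k,l}\bar T_{ijkl}X_{kl}$, and define $T^0(X)$ likewise.
Draw $\lceil N^{1+1/\eps^2}\rceil$ matrices $X$ with independent standard Gaussian entries.
For each, record a leading left singular vector of $\bar T(X)$.
We claim that, for some bond $ab$, this list contains vectors $\pm e_a+O(\eps)$ and $\pm e_b+O(\eps)$.

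Let $W_a$ be the $a$th column of $W$, and let $\kappa=\sqrt{\rho(1-\rho)}$.
We need $\rho<1$ here so that $\kappa>0$.
By \eref{eq:graph}, $|W_a|^2=(\kappa^2+o(1))N$ and $(AW_a)_i=(\kappa^2\delta_{ia}+o(1))N$.
The matrix $X_a=\mathrm{diag}(W_a)/|W_a|$ has unit Frobenius norm and satisfies
\begin{align*}
 T^0(X_a)=\frac{\mathrm{diag}(AW_a)}{\sqrt N|W_a|}=\kappa e_ae_a\T+o(1).
\end{align*}
The matrix whose columns are the vectorized $X_a$ has norm at most $\|W\|/\min_a|W_a|=O(1)$.
By \eref{eq:tensor}, the errors $\Delta_a=\|\bar T(X_a)-T^0(X_a)\|_F^2$ have sum $O(\eps^2N)$.
The mean of $\Delta_a+\Delta_b$ over the bonds $ab$ is at most $(N/K)\sum_a\Delta_a=O(\eps^2)$.
Fix a bond for which this sum is at most its mean.
Then
\begin{align}
 \bar T(X_a)=\kappa e_ae_a\T+O(\eps),\qquad \bar T(X_b)=\kappa e_be_b\T+O(\eps).
 \label{eq:spike}
\end{align}

For fixed $N\times N$ matrices $Z_k$ and independent standard Gaussians $\gamma_k$, one has~\cite{Tropp}
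\begin{align*}
 P\Bigl(\bigl\|\textstyle\sum_k\gamma_kZ_k\bigr\|\ge t\Bigr)\le2Ne^{-t^2/(2s)},\qquad
 s=\max\Bigl\{\bigl\|\textstyle\sum_kZ_kZ_k\T\bigr\|,\bigl\|\textstyle\sum_kZ_k\T Z_k\bigr\|\Bigr\}.
\end{align*}
The two norm bounds on $\bar T$ give $s\le2$ for the sum $\bar T(X)$.
Hence a single Gaussian $X$ satisfies $\|\bar T(X)\|\le3\sqrt{\ln N}$ with probability $1-o(1)$.
Write $X=\gamma X_a+X^\perp$, where $\gamma$ is standard Gaussian and independent of $X^\perp$.
Since $\|\bar T(X_a)\|=O(1)$, we also have $\|\bar T(X^\perp)\|\le4\sqrt{\ln N}$ with probability $1-o(1)$.
By independence, this bound and $\gamma\ge\sqrt{\ln N}/\eps$ hold together with probability at least $N^{-1/\eps^2}$ for large $N$.
In that event, \eref{eq:spike} gives $\bar T(X)/\gamma=\kappa e_ae_a\T+O(\eps)$, and the recorded vector is $\pm e_a+O(\eps)$.
The event occurs in some trial with probability at least $1-e^{-N}$.
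The same argument applies to $b$, which proves the claim.

\paragraph*{Step 5: One exact bond vector.}
For each pair $r,r'$ in the list, compute
\begin{align*}
 v=\rho^{-1}\av_{I_4}\bigl((r\cdot z)(r'\cdot z)\,y\bigr),\qquad
 s_\mu=\mathrm{sign}\bigl(v\cdot y(\sigma^{(\mu)})\bigr)\quad(\mu\le M).
\end{align*}
Then solve the linear program
\begin{align}
 \min_{c\in\V}\ \sum_{\mu\le M}|c_\mu-s_\mu| .
 \label{eq:LP}
\end{align}
Keep the solution if it is a sign vector that passes the bond test.
Only bond vectors can be kept, and we show that at least one is.

Take a pair $r,r'$ provided by Step 4.
It is independent of the samples in $I_4$.
By \eref{eq:product} and Lemma~\ref{lem:sampling}(b), $Lv=\pm e_{ab}+O(\eps)$.
By symmetry, suppose that the sign is positive.
Lemma~\ref{lem:sampling}(a) gives $\|S\|^2\le2M$, so $|SLv-c_{ab}|^2=O(\eps^2M)$.
The set $D$ on which $s$ and $c_{ab}$ differ therefore has size $O(\eps^2M)$.
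For $u\ne0$, replacing $c_{ab}$ by $c_{ab}+Su$ increases the objective by at least
\begin{align*}
 \sum_{\mu\le M}|(Su)_\mu|-2\sum_{\mu\in D}|(Su)_\mu|
 \ \ge\ c_0M|u|-2\sqrt{2M|D|}\,|u|\ \ge\ (c_0-O(\eps))M|u|>0 ,
\end{align*}
where we used Lemma~\ref{lem:sampling}(c).
Hence $c_{ab}$ is the unique solution of \eref{eq:LP}.

\paragraph*{Step 6: Propagation through triangles.}
Suppose that $\pm c_{ab}$ is known, and compute the space in \eref{eq:intersection}.
Split the samples into two classes according to the value $\theta=\sigma_a\sigma_b$.
On either class, the space is spanned by the functions $t_j=\sigma_a\sigma_j$ with $j\in\Gamma_{ab}$.
These functions are linearly independent on the class, and so are the functions $1$ and $t_jt_k$ with $j<k$.
Indeed, suppose that a linear combination $f$ of either family vanishes on the class.
Then $(1+\theta\sigma_a\sigma_b)f$ vanishes on all samples.
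It vanishes identically by Lemma~\ref{lem:sampling}(c), which forces $f\equiv0$.

Choose any rational basis of the restricted space.
Its values at a sample form a vector $q^{(\mu)}=R\,t(\sigma^{(\mu)})$, where $R$ is an unknown invertible rational matrix.
Solve the linear system for the symmetric matrices $Y$ such that $q^{(\mu)}\cdot Yq^{(\mu)}$ is constant on the class.
By the independence just proved, the solutions are exactly those $Y$ for which $R\T YR$ is diagonal.

Take two random combinations $Y,Y'$ of a basis of the solutions, with coefficients uniform in $\{1,\dots,2^N\}$.
By the Schwartz--Zippel lemma, except with probability $O(N^22^{-N})$, the matrix $Y$ is invertible and the diagonal matrix $R^{-1}Y^{-1}Y'R$ has distinct entries.
The eigenvalues of $Y^{-1}Y'$ are rational, and its eigenvectors are the columns of $R$ up to order and scale.
We thus obtain every $t_j$ on each class, up to order and sign.

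Now join each vector $\pm t_j$ on the class $\theta=1$ to each vector $\pm t_k$ on the class $\theta=-1$.
The resulting $O(N^2)$ sign vectors are the values of
\begin{align*}
 \pm\tfrac12(\sigma_a+\sigma_b)\sigma_j\pm\tfrac12(\sigma_a-\sigma_b)\sigma_k .
\end{align*}
Those with $j\ne k$ are plaquette vectors, and the bond test removes them.
Those with $j=k$ are $\pm c_{aj}$ and $\pm c_{bj}$.
We have found every bond that shares a triangle with $ab$.

Repeat this procedure once for each new bond.
To see that any bond $a'b'$ is reached, take a common neighbor $j$ of $a,b,a',b'$ and a common neighbor $k$ of $a,a',j$.
Consecutive bonds in the chain $ab,\ aj,\ kj,\ a'j,\ a'b'$ share a triangle.
All bond vectors are therefore found, and Lemma~\ref{lem:assemble} gives a successful output.

It remains to check the running time.
The linear programs, the bond test, and Step 6 use exact rational arithmetic and take polynomial time.
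The other operations in Steps 1--5 are matrix products, an inverse square root, clipping, and the computation of singular subspaces.
For the pair $r,r'$ used in the proof, these subspaces are separated by the spectral gaps established above.
Working with polynomially many digits therefore changes $v$ by $o(1)$, which the estimates absorb.
This completes the proof of Theorem~\ref{thm:poly}.

\section{Necessity of high precision}
\label{sec:noise}

We prove Theorem~\ref{thm:noise}.
Given the couplings, the data are independent draws from a smoothed density of states.
We show that $o(N^2)$ bits describe this density accurately, and that this is too few to specify $G$.
Since an estimator can add noise itself, we may assume $\delta<1$ and $\eta=2^{-(1-\delta)N}$.

Let $\phi_J(t)=\langle e^{\mathrm itH}\rangle$, where $J$ now denotes all $n$ couplings.
If two configurations differ at $k$ sites, then $k(N-k)$ of the products $\sigma_i\sigma_j$ differ.
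Averaging over the couplings gives
\begin{align}
 \Ex|\phi_J(t)|^2=2^{-N}\sum_{k=0}^N\binom Nk\bigl(1-\rho+\rho e^{-2t^2/N^2}\bigr)^{k(N-k)} .
\end{align}
Put $\psi=1-\rho+\rho e^{-2}<1$.
For $|t|\ge N$ and large $N$, the right-hand side is at most $2^{1-N}(1+\psi^{N/2})^N\le3\cdot2^{-N}$.

Let $R=\lceil\sqrt N\rceil$, and reduce a noisy energy modulo $2\pi R$.
Let $P_J$ be its density with respect to the uniform probability measure on the circle.
The Fourier coefficients of $P_J$ are $a_l=\phi_J(l/R)e^{-\eta^2l^2/(2R^2)}$ for $l\in\mathbb Z$.
Hence
\begin{align*}
 \Ex\sum_{|l|>NR}|a_l|^2\le3\cdot2^{-N}\,\frac{\sqrt\pi R}{\eta}\le6R\,2^{-\delta N}.
\end{align*}
Call $J$ \emph{typical} if $\sum_{|l|>NR}|a_l|^2\le2^{-\delta N/2}$ and $|J|\le N$.
By Markov's inequality and the law of large numbers, $J$ is typical w.h.p.
For typical $J$ we have $\|H\|_2\le1$, and \eref{eq:hyper} with $q=R/e$ gives $P(|H|>R)\le e^{-R/e}$.
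Thus w.h.p.\ all $M$ noisy energies lie in $(-\pi R,\pi R)$.
At a cost of $o(1)$ in probability, we may assume that the estimator sees only their residues.

Partition the typical $J$ into cells by rounding the real and imaginary parts of the $a_l$ with $|l|\le NR$ to multiples of $1/(N^2M)$.
The number of cells is at most $(3N^2M)^{4NR+2}=\exp(O(N^{7/4}))$.
If $J$ and $J'$ lie in the same cell, Parseval's identity bounds the $L^2$ distance of $P_J$ and $P_{J'}$, and hence their total variation distance, by
\begin{align*}
 O\Bigl(\frac{\sqrt{NR}}{N^2M}\Bigr)+2\cdot2^{-\delta N/4}=o(1/M).
\end{align*}
We may therefore generate all $M$ observations from a fixed representative of the cell of $J$.
This changes the success probability by $o(1)$.

For a fixed representative, the output of the estimator is independent of $G$.
It is isomorphic to $G$ with probability at most $N!\max(\rho,1-\rho)^n$.
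Summing over the cells bounds the success probability by
\begin{align*}
 o(1)+\exp(O(N^{7/4}))\,N!\max(\rho,1-\rho)^n=o(1).
\end{align*}
This proves Theorem~\ref{thm:noise}.

\section{Conclusions and discussions}
\label{sec:conclusion}

For the noiseless model of Ref.~\cite{Takahashi}, we have shown that the best possible reconstruction limit is $\alpha=\rho$, and that it is attained without observing any spin configuration.
For $0<\rho<1$, a constant multiple of the minimal number of energies suffices in polynomial time.
The price is precision.
Without the configurations, polynomially many energies do not identify the graph when the noise exceeds $2^{-N}$ by an exponential factor.
Our algorithms are therefore statements about what the data contain, and are not a practical substitute for $L_1$-norm minimization.

Three gaps remain.
First, our constant $\alpha_0(\rho)$ is much larger than one, and we do not know whether blind estimation in polynomial time is possible for all $\alpha>\rho$.
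Second, Step 4 uses the randomness of the graph, so the fully connected case $\rho=1$ is covered only by Theorem~\ref{thm:limit}.
Third, our estimators read order $N^4\log N$ bits of each energy, whereas Theorem~\ref{thm:noise} corresponds to about $N$ bits.
The correct precision as a function of $\alpha$ and $\rho$ is open.

\appendix
\section{Recovery of the column space}
\label{app:lattice}

We prove Lemma~\ref{lem:lattice}.
The LLL algorithm computes in polynomial time a basis of an integer lattice of rank $M$ with the following property~\cite{LLL}.
If the lattice contains $k$ linearly independent vectors of length at most $\ell$, then the first $k$ basis vectors have length at most $2^{(M-1)/2}\ell$.

Put $\beta=M^{2M}$ and $Q=2M\beta(6\beta)^M$.
For large $N$ we have $QN2^{-p}\le1/2$.
From the rounded energies we can thus compute $u\in\mathbb Z^M$ with $|u_\mu-Q(SJ)_\mu|\le1$ for all $\mu$.
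Apply the LLL algorithm to the lattice
\begin{align*}
 \{(\lambda,\lambda\cdot u):\lambda\in\mathbb Z^M\}.
\end{align*}

By Cramer's rule and Hadamard's inequality, $\V^\perp$ has a basis of integer vectors $\lambda$ with entries at most $M^{M/2}$ in absolute value.
For these, $|\lambda\cdot u|\le\sum_\mu|\lambda_\mu|$, so the corresponding lattice vectors have length at most $2M^{M/2+1}$.
The first $\dim\V^\perp$ vectors of the reduced basis therefore have length at most $\beta$.

Conversely, a lattice vector of length at most $\beta$ satisfies $|\lambda\cdot SJ|\le2M\beta/Q$.
For a fixed integer vector $\lambda\notin\V^\perp$, the variable $\lambda\cdot SJ$ is centered Gaussian with variance $|S\T\lambda|^2\ge1$.
The inequality then has probability at most $2M\beta/Q$.
There are at most $(3\beta)^M$ candidates $\lambda$.
Thus, except with probability $2^{-M}$, every lattice vector of length at most $\beta$ has $\lambda\in\V^\perp$.
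The reduced basis vectors of length at most $\beta$ then give a basis of $\V^\perp$, and Gaussian elimination gives a basis of $\V$.

\section{Derivation of the sampling estimates}
\label{app:sampling}

We prove the three parts of Lemma~\ref{lem:sampling}.

(a) We use the following consequence of the main theorem of Ref.~\cite{Tikhomirov}.
Let $X\in\R^K$ be centered with identity covariance.
Suppose that $|X|^2\le bK$ and that $\Ex(v\cdot X)^4\le b$ for all unit vectors $v$.
For each $\eps>0$ there is a constant $C$, depending only on $b$ and $\eps$, such that the empirical second-moment matrix of $m\ge CK$ independent copies is within $\eps$ of the identity with probability at least $1-1/K$.

The vector $x$ satisfies these assumptions, by $|x|^2=K$ and \eref{eq:hyper}.
Next let $\Sigma=\langle(2+w/t)xx\T\rangle$, whose eigenvalues lie in $[1,3]$.
With an independent random sign, the vector $\pm\Sigma^{-1/2}(2+w/t)^{1/2}x$ also satisfies the assumptions with an absolute constant $b$.
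Apply the theorem to both vectors with accuracy $\eps/(5t)$.
The identity $wxx\T=t(2+w/t)xx\T-2t\,xx\T$ then gives (a).

(b) Put $\xi=fx-\langle fx\rangle$.
We have $\langle|\xi|^2\rangle\le K$.
By \eref{eq:hyper}, $\langle|\xi|^4\rangle=O(K^2)$ and $\|\langle\xi\xi\T\rangle\|=O(1)$.
Two independent copies therefore satisfy $\Ex(\xi\cdot\xi')^2=O(K)$.
For $Z=|\av_I\xi|^2$, we have
\begin{align*}
 m^2Z=\sum_\mu|\xi_\mu|^2+2\sum_{\mu<\nu}\xi_\mu\cdot\xi_\nu .
\end{align*}
The terms of the last sum are centered and uncorrelated.
Thus $\Ex Z\le K/m$, and the variance of $Z$ is $O(K^2/m^3+K/m^2)=O(1/K)$.
It follows that $\Ex\max(Z-K/m,0)=O(K^{-1/2})$.
Averaging over the family and applying Markov's inequality gives (b).

(c) We use the small-ball method~\cite{KM}.
Fix the four sites.
The admissible polynomials are spanned by $d\le16N^2$ monomials.
If $\|f\|_2=1$, then $\|f\|_4\le9$ by \eref{eq:hyper}.
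The Paley--Zygmund inequality then gives $\langle\varphi(f)\rangle\ge3c_0$ for $\varphi(t)=\min(|t|,1)$ and an absolute constant $c_0>0$.
Let
\begin{align*}
 Z=\sup_{\|f\|_2=1}\Bigl|\frac1M\sum_{\mu\le M}\varphi(f(\sigma^{(\mu)}))-\langle\varphi(f)\rangle\Bigr| ,
\end{align*}
where the supremum runs over admissible polynomials.
The function $\varphi$ is 1-Lipschitz and vanishes at zero.
Symmetrization and the contraction inequality~\cite{LT} give $\Ex Z\le4\sqrt{d/M}$, which is at most $c_0$ if $C_0$ is large.
Changing one sample changes $Z$ by at most $1/M$.
The bounded-differences inequality therefore gives $P(Z>2c_0)\le e^{-2c_0^2M}$.
Since $|t|\ge\varphi(t)$, a union bound over the at most $N^4$ sets of sites proves (c).

\end{document}
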